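# The curing budget for epidemics on graphs of bounded CutWidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the curing budget needed to eliminate an SIS epidemic quickly on the worst $n$-node graph of CutWidth at most $W$. For every fixed $W\ge2$, it is of order $\log n/\log^{(W-1)}n$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. With a budget $r$ above a constant multiple of this quantity, an explicit policy achieves expected time to extinction $O(n/r)$, and $(1+o(1))n/r$ if $r\to\infty$. For $W\ge3$ and a budget below a smaller multiple, which depends on $W$, there are trees of maximum degree 3 on which a full infection survives for time $\exp(n^{1/5})$ with high probability, under every policy. Thus the $\Omega(\log n)$ budget requirement of Drakopoulos, Ozdaglar, and Tsitsiklis can be lowered for every fixed CutWidth, but it can be replaced by a constant only when the CutWidth is at most 2.

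## 1. Introduction

The resources needed to cure a network serve two purposes. They must overcome the infection pressure at the bottlenecks of the network, and they must provide a reserve against bursts of bad luck. In this paper we find the size of this reserve when the bottlenecks are bounded.

More specifically, we use the controlled SIS model of Drakopoulos, Ozdaglar, and Tsitsiklis [3], in which a controller distributes a total curing rate $r$ over the $n$ nodes of a graph. Their CURE policy has expected time to extinction at most $26n/r$, for large $n$, provided that
$$r\ge4W\qquad\text{and}\qquad r\ge16\Delta\log_2n.$$
Here $W$ is the CutWidth and $\Delta$ is the maximum degree. They point out that the second requirement is too strong for the line graph, and they ask for approximately optimal policies in other regimes. When the CutWidth is bounded, so is $\Delta$, and only the second requirement matters.

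We show exactly how far its order can be reduced. Let $\log^{(0)}y=y$ and $\log^{(j+1)}y=\log(\log^{(j)}y)$, with natural logarithms, and put
$$f_W(n)=\frac{\log n}{\log^{(W-1)}n}.$$
For fixed $W$ and sufficiently large $n$, we prove the following.

- If $W\ge2$ and $r\ge300f_W(n)$, then every graph of CutWidth at most $W$ can be cured, from any initial state, in expected time at most $(1+2W/r)(n+2)/r$ (Theorem 1).
- If $W\ge3$ and $r\le10^{-6}f_W(n)/W$, then on a certain tree of CutWidth at most $W$ and maximum degree 3, a full infection survives for time $\exp(n^{1/5})$ with high probability, whatever the policy (Theorem 2).

The worst-case budgets for CutWidth $2,3,4,\dots$ are therefore of order
$$1,\qquad\frac{\log n}{\log\log n},\qquad\frac{\log n}{\log\log\log n},\qquad\dots$$

Informally, the iterated logarithms arise as follows. To reach about $r$ nodes along one path before anything is cured, the infection needs an event of probability $\exp(-\Theta(r\log r))$. If it can first advance along a path and then spread along many side paths in parallel, the probability rises to $\exp(-\Theta(r\log\log r))$. Each further unit of CutWidth adds a logarithm. Two more units are needed to turn such a burst into a lasting outbreak. Our policy rests on a combinatorial lemma which shows that no graph offers the infection more than these nested paths do.

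The closest earlier upper bounds all require a budget of order at least $\Delta\log n$. Scaman, Kalogeratos, and Vayatis [9] cure nodes in a fixed priority order. In the absence of spontaneous recoveries, their bound applies when $r>(\sqrt W+\sqrt{\Delta(1+\log n)})^2$. They suggest that the logarithmic correction is an artifact of the proof; Theorem 2 shows that in our model most of it is not. Yi et al. [10] give a polynomial-time version of CURE, which retains the logarithmic requirement. Lower bounds against all policies are known for expanders [1] and for bounded degree graphs whose CutWidth is linear in $n$ [4, 5]. These apply to budgets below the CutWidth, whereas ours applies to budgets that exceed it by an unbounded factor. Hoffmann and Caramanis [7] show that a budget far above the CutWidth can be necessary when observations are noisy. Our lower bound shares with theirs the general plan of repeated escape and reinfection, but it holds under perfect observation.

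Section 2 specifies the model, and Section 3 contains the combinatorial lemma. The policy is described and analyzed in Section 4, and the lower bound is proved in Section 5. Section 6 collects consequences and examples, and Section 7 lists some remaining questions.

## 2. The Model

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. As in [3], a *bag* is a subset of $V$, and $I_t$ is the bag of nodes infected at time $t$. A healthy node becomes infected at a rate equal to its number of infected neighbors. An infected node $v$ recovers at a rate $\rho_v(t)$, which a *policy* chooses on the basis of the past, subject to $\sum_v\rho_v(t)\le r$. The *time to extinction* is $\tau=\min\{t:I_t=\emptyset\}$.

We realize the process by a graphical construction, in the manner of Harris [6], using the following independent Poisson processes.

a) Each edge carries, in each direction, a process of *arrows* of rate 1. An arrow on $(u,v)$ infects $v$ if $u$ is infected.

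b) There is one process of *marks*, of rate $r$. At a mark at time $t$, at most one node is selected, node $v$ with probability $\rho_v(t)/r$. The selected node becomes, or remains, healthy.

We allow policies to see all past arrows and marks. A controller who sees only $I_t$ can simulate the missing information with private randomness. The optimal value of $\mathbb E[\tau]$ is also unaffected, because the state space is finite and Bellman's equation yields an optimal policy that depends on $I_t$ alone.

Throughout, $W\ge2$ is a fixed integer that bounds the CutWidth from above. Asymptotic notation and the phrase "sufficiently large" may depend on $W$.

## 3. Graph theoretic preliminaries

In this section we assign levels to the edges along which an infection spreads, and we bound the number of edges available at each level.

### 3.1. CutWidth

Place the nodes at the points $1,\dots,n$ of the real line. A *gap* is an open interval between consecutive integers. The *span* of an edge is the closed interval between its ends, and an edge *crosses* the gaps in its span. A graph has CutWidth at most $W$ if its nodes can be placed so that at most $W$ edges cross each gap. We fix such a placement.

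For $1\le i\le n$, let $G_i$ be obtained by merging the nodes $i,\dots,n$ into a single *root*, placed at $i$. We delete loops and keep parallel edges. Each gap is still crossed by at most $W$ edges.

### 3.2. Stacks and levels

Fix $i$. A stack is a sequence of directed edges of $G_i$, built according to the next definition.

**Definition 1.** Each **stack** $\sigma$ comes with subsets $A_1(\sigma)\supseteq\dots\supseteq A_{W-1}(\sigma)$ of the real line. We write $A(\sigma)=A_{W-1}(\sigma)$.

(i) The empty sequence is a stack, and all of its sets equal $\{i\}$.

(ii) A directed edge $e=(u,v)$ is an **exit** of $\sigma$ if it does not occur in $\sigma$ in either direction, $u\in A(\sigma)$, and $\operatorname{span}(e)\not\subseteq A(\sigma)$. Its **level** is the least $\ell$ with $\operatorname{span}(e)\not\subseteq A_\ell(\sigma)$.

(iii) Appending an exit $e=(u,v)$ of level $\ell$ to $\sigma$ gives a stack $\sigma e$, with
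$$A_j(\sigma e)=\begin{cases}A_j(\sigma),&j<\ell,\\ A_j(\sigma)\cup\operatorname{span}(e),&j=\ell,\\ A_j(\sigma)\cup\{v\},&j>\ell.\end{cases}$$

The sets remain nested, because $\operatorname{span}(e)\subseteq A_j(\sigma)$ for $j<\ell$. An edge in a stack keeps the level it had when it was appended. Sorting arriving intervals into levels is reminiscent of the online interval coloring algorithm of Kierstead and Trotter [8].

**Definition 2.** An **inner edge** of $\sigma$ is an edge that does not occur in $\sigma$ and whose span is contained in $A(\sigma)$.

Let $q(\sigma)$ be the number of exits of $\sigma$, and let $\nu_\ell(\sigma)$ be the number of edges in $\sigma$ of level less than $\ell$. The empty stack has at most $W$ exits. The next lemma says that the number of exits of a given level is controlled by the edges of *lower* levels only. It is proved in the Appendix.

**Lemma 1.** *Let $\sigma$ be a stack.*

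*a) The number of exits of level $\ell$ is at most $2(W-\ell+1)(1+\nu_\ell(\sigma))$.*

*b) Every node is incident to at most two inner edges.*

## 4. The stack policy

We borrow from CURE the division of time into attempts and segments, with one segment for each node to be removed. The difference lies in the treatment of new infections. Those that occur along exits are handled in last-in, first-out order. Those that occur along inner edges may have to wait. By Lemma 1(b), they spread only along paths, so the delay is cheap.

### 4.1. Description of the policy

Let $\lambda_j=\log^{(j)}r$. Give an edge of level $\ell$ the *weight* $\lambda_\ell/2$ if $\ell\le W-2$, and weight $0$ if $\ell=W-1$. We write $w(e)$ for the weight of $e$, and $\Phi(\sigma)$ for the total weight of the edges in $\sigma$. A stack is *safe* if
$$\Phi(\sigma)\le K,\qquad\text{where }K=\frac{r\lambda_{W-2}}{128}.$$
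When $W=2$, all weights vanish and every stack is safe.

**Attempts.** An attempt consists of segments $1,\dots,n$, in this order. If a segment fails, a new attempt starts at once.

**Segments.** During segment $i$ we work in $G_i$. The policy maintains a stack $\sigma=(e_1,\dots,e_k)$ and disjoint nonempty lists of nodes $X_0,\dots,X_k$. Nodes in the lists are called *suspects*. Initially $k=0$, and $X_0$ consists of the root. We write $\sigma_j=(e_1,\dots,e_j)$.

**Arrows.** Suppose that an arrow occurs on $e=(u,v)$, where $u\in X_j$ and $v$ is not a suspect. Then $v$ becomes a suspect, with *parent* $u$, in one of two ways.

(i) If $\operatorname{span}(e)\not\subseteq A(\sigma)$, we *push* $e$: the stack becomes $\sigma e$, and we open a new list $X_{k+1}=(v)$. If $\sigma e$ is not safe, the segment fails.

(ii) Otherwise, we *append* $v$ to the end of $X_h$, where $h$ is the least index such that $h\ge j$ and $\operatorname{span}(e)\subseteq A(\sigma_h)$. Note that $h\ge1$, since $A(\sigma_0)$ is a single point.

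All other arrows are ignored.

**Curing.** If $k\ge1$, the whole budget goes to the last node of $X_k$. At a mark, this node is deleted from the list. If the list becomes empty, it is discarded and $e_k$ is removed from the stack. If $k=0$, the whole budget goes to node $i$ of $G$, and a mark completes the segment.

The following properties hold at all times.

- **(P1)** $X_j\subseteq A(\sigma_j)$, and the sets $A(\sigma_j)$ increase with $j$.
- **(P2)** The parent of a suspect is a suspect, located earlier in the same list or in an earlier list. This is because only the last node of the last list is ever deleted. In particular, both ends of every edge in the stack are suspects.
- **(P3)** Every infected node is a suspect, where the root represents $i,\dots,n$. This is trivial at the start of an attempt, and it is preserved by arrows and marks. When segment $i$ is completed, nodes $1,\dots,i$ are healthy, so it also holds at the start of segment $i+1$.

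By (P1) and (P2), a pushed edge is an exit of the current stack, and an edge along which a node is appended to $X_h$ is an inner edge of $\sigma_h$. By (P3), the epidemic is extinct when an attempt is completed. The lists evolve according to the arrows and marks alone, regardless of which suspects are actually infected.

### 4.2. Performance analysis: outline

We first show that a safe stack has at most $r/8$ exits, even when each exit is counted with multiplicity $\exp(w(e))$. It follows that each list grows at rate at most $r/4$, and that each list is discarded within expected time $2/r$. A particular stack of length $k$ is then created at most $(2/r)^k$ times per segment, in expectation. Summing over unsafe stacks shows that a segment fails with probability at most $\exp(-K)$.

### 4.3. Segment analysis

**Lemma 2.** *There is a constant $r_0(W)\ge32$, with $r_0(2)=32$, such that for $r\ge r_0(W)$ every safe stack $\sigma$ satisfies*
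$$q(\sigma)\le\sum_{e\text{ exit of }\sigma}\exp(w(e))\le\frac r8.$$

*Proof.* If $W=2$, Lemma 1(a) gives at most 4 exits, all of weight zero.

Let $W\ge3$, and let $r$ be large enough that $\lambda_1\ge\dots\ge\lambda_{W-2}>0$. The first inequality holds because the weights are nonnegative. For $2\le\ell\le W-1$, each edge of level less than $\ell$ has weight at least $\lambda_{\ell-1}/2$. Since $\sigma$ is safe,
$$\nu_\ell(\sigma)\le\frac{r\lambda_{W-2}}{64\lambda_{\ell-1}}.$$
We now apply Lemma 1(a) to each level.

- Level 1 contributes at most $2W\sqrt r$ to the sum.
- At a level $\ell$ with $2\le\ell\le W-2$, we have $\exp(w(e))=\sqrt{\lambda_{\ell-1}}$ and $\lambda_{W-2}\le\log\lambda_{\ell-1}$. As $r\to\infty$, the contribution is at most
$$2W\Big(\sqrt{\lambda_{\ell-1}}+\frac{r\log\lambda_{\ell-1}}{64\sqrt{\lambda_{\ell-1}}}\Big)=o(r).$$
- Level $W-1$ contributes at most $4(1+r/64)$.

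The total is at most $r/16+o(r)$. ∎

We assume $r\ge r_0(W)$ for the rest of this section.

**Lemma 3.** *At any time during a segment, nodes are appended to any given list $X_h$ at rate at most $r/4$.*

*Proof.* Consider a directed edge $(u,v)$ on which an arrow would append $v$ to $X_h$. Starting from $u$, move to the parent for as long as the current node belongs to $X_h$ and is not its first node. By (P2), this produces a simple path
$$u_0,u_1,\dots,u_s=u,\ u_{s+1}=v\qquad(s\ge0),$$
in which every node except $v$ is a suspect. All edges of this path are inner edges of $\sigma_h$, because $\sigma_h$ has not changed since $X_h$ was opened.

By Lemma 1(b), the path is determined by its first directed edge. Indeed, there is at most one way to continue along inner edges, and the path ends at the first node that is not a suspect. It therefore suffices to count the possible first edges.

If $u_0$ is the first node of $X_h$, there are at most two. Otherwise, $u_0\in X_j$ for some $j<h$. Then $u_0\in A(\sigma_{h-1})$ by (P1), and the minimality of $h$ in rule (ii) shows that the span of $(u_0,u_1)$ is not contained in $A(\sigma_{h-1})$. The first edge is thus an exit of the safe stack $\sigma_{h-1}$. The total is at most $2+q(\sigma_{h-1})\le2+r/8\le r/4$. ∎

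The *lifetime* of a list $X_h$, with $h\ge1$, runs from the push that opens it until it is discarded or the segment fails.

**Lemma 4.** *Conditional on the history up to its opening, a list has expected lifetime at most $2/r$.*

*Proof.* Let $\sigma$ be the stack created when the list is opened. If $\sigma$ is unsafe, the lifetime is zero. Otherwise we use downward induction on the length of $\sigma$, which is at most $|E|$.

Let $D$ be the lifetime. We have $\mathbb E[D]<\infty$, since any $n$ consecutive marks with no arrow in between will end it. Let $S\le D$ be the total time during which our list is the last one.

While our list is the last one, pushes occur at rate at most $q(\sigma)\le r/8$. The remaining time $D-S$ is the sum of the lifetimes of the lists opened by these pushes. By the induction hypothesis,
$$\mathbb E[D]\le\Big(1+\frac r8\cdot\frac2r\Big)\mathbb E[S]=\frac54\,\mathbb E[S].$$

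Every mark that occurs while our list is the last one deletes a node from it. The list starts with one node, so Lemma 3 gives
$$r\,\mathbb E[S]\le1+\frac r4\,\mathbb E[D].$$
Combining the two inequalities yields $r\,\mathbb E[D]\le20/11<2$. ∎

**Lemma 5.** *Conditional on the history up to the start of a segment:*

*a) its expected duration is at most $(1+2W/r)/r$;*

*b) it fails with probability at most $\exp(-K)$.*

*Proof.* a) The expected time spent with an empty stack is at most $1/r$, since a mark during this time completes the segment. The empty stack has at most $W$ exits, so the expected number of pushes onto it is at most $W/r$. By Lemma 4, each adds at most $2/r$ to the expected duration.

b) Let $N_\sigma$ be the expected number of pushes in the segment that create the stack $\sigma$, and set $N_\sigma=1$ for the empty stack. For a safe $\sigma$, the expected total time during which the stack equals $\sigma$ is at most $(2/r)N_\sigma$, by Lemma 4 and the proof of part (a). Each exit is pushed at rate at most 1. Hence $N_{\sigma e}\le(2/r)N_\sigma$, and $N_\sigma\le(2/r)^k$ for every stack of length $k$.

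Let $\mathcal S_k$ be the set of stacks of length $k$ whose proper prefixes are all safe. By Lemma 2 and induction,
$$\sum_{\sigma\in\mathcal S_k}\exp(\Phi(\sigma))\le(r/8)^k.$$
A failure requires the creation of a stack in some $\mathcal S_k$ with $\Phi(\sigma)>K$. Its probability is therefore at most
$$\sum_{k\ge1}\sum_{\sigma\in\mathcal S_k}(2/r)^k\exp(\Phi(\sigma)-K)\le\exp(-K)\sum_{k\ge1}4^{-k}\le\exp(-K).\qquad∎$$

**Theorem 1.** *Fix $W\ge2$, let $n$ be sufficiently large, and suppose that $r\ge300f_W(n)$. On every graph with $n$ nodes and CutWidth at most $W$, and for every initial bag, the stack policy satisfies*
$$\mathbb E[\tau]\le\Big(1+\frac{2W}r\Big)\frac{n+2}r.$$

*Proof.* We have $r\ge r_0(W)$ for large $n$. By Lemma 5(a), the expected duration of an attempt is at most $(1+2W/r)n/r$. If $W=2$, the first attempt never fails.

If $W\ge3$, then $r\ge\log n/\log\log n$, so that $\lambda_{W-2}\ge(1-o(1))\log^{(W-1)}n$. Therefore
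$$K\ge\Big(\frac{300}{128}-o(1)\Big)\log n\ge2\log n.$$
By Lemma 5(b), an attempt fails with probability at most $1/n$. Attempts are independent and identically distributed, so their expected number is at most $n/(n-1)$. The result follows from Wald's identity and $n^2/(n-1)\le n+2$. ∎

## 5. A matching lower bound

In this section $W\ge3$, the policy is arbitrary, and $n$ is sufficiently large. We set
$$r=10^{-6}f_W(n)/W.$$
This also covers smaller budgets, since a policy need not spend all of its budget. Statements about the process after a stopping time are conditional on the history up to that time.

### 5.1. Description of the trees

Let $d=W-2$ and $x=20000\,Wr=f_W(n)/50$. Write $x_j=\log^{(j)}x$, and define
$$k_j=\lceil x_{j-1}/x_j\rceil\quad(1\le j<d),\qquad k_d=\lceil x_{d-1}\rceil.$$
Let $H=8\lceil n^{1/4}\rceil$ and $L=H^2$, and put $k_{W-1}=H$ and $k_W=L-1$.

Generation 1 of the tree is a path with $k_1$ nodes. For $j=2,\dots,W$, we form generation $j$ by joining each node of generation $j-1$ to one end of a new path with $k_j$ nodes.

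We call generations $1,\dots,d$ the *skeleton*. Generation $j$ has $m_j=k_1\cdots k_j$ nodes. Writing $J=m_d$, we have
$$m_j=(1+o(1))\frac{x}{x_j}\quad(j<d),\qquad x\le J=(1+o(1))x.\tag{1}$$
In particular, $J\ge60000\,r$ and $J=O(r)$.

The last two generations form $J$ disjoint *combs*, one attached to each node of generation $d$. A comb consists of $H$ *columns*, each a path with $L$ nodes. The first nodes of the columns form a path, the *spine*. We number the columns starting from the end of the spine that is attached to the skeleton.

So far we have used $O(JH^3)=o(n)$ nodes. We reach exactly $n$ by prolonging the path of generation 1 with extra nodes, which play no further role. Call the resulting tree $\Gamma_{n,W}$.

Its maximum degree is 3, and its CutWidth is at most $W$. To see the latter, lay out the prolonged first path in order. Then, generation by generation, insert each new path immediately after the node to which it is joined, starting with the joined end. Each gap is crossed by at most one edge from each generation.

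### 5.2. Analysis: outline

With a small but polynomial probability, an infected skeleton node starts a small outbreak in every comb before anything is cured. These outbreaks then grow in $W$ stages. Each stage raises their scale exponentially, and the controller can stop only $O(r)$ of them per stage, in expectation. Once the combs are heavily infected, they keep reinfecting the skeleton. The infection thus gets many chances to repeat the whole sequence before the controller can make a dent in it.

### 5.3. Growth analysis

Our main tool charges each recovery a price that decreases with time. The resulting logarithm is of the same kind as the harmonic bound in the cup game of Dietz and Sleator [2].

**Lemma 6.** *Let $0<a\le b$. At a stopping time, which we call time 0, consider $k$ disjoint bags. Suppose that each induces a connected subgraph, has at least $b$ nodes, and contains at least $a$ infected nodes. Say that a bag succeeds if it contains at least $b$ infected nodes at some time in $[0,4b]$, and at least $b/2$ at time $4b$. The expected number of bags that do not succeed is at most*
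$$ke^{-a/2}+10r\log(1+4b/a).$$

*Proof.* Fix one of the bags. Let $Z(t)$ be its number of infected nodes, and let $N(t)$ and $Q(t)$ count its infections and recoveries up to time $t$. Let $\zeta$ be the first time at which $Z=0$ or $Z\ge b$.

Before $\zeta$, the bag contains both healthy and infected nodes, so $N$ has intensity at least 1. Since $1-e^{-1}>1/2$, the process $\exp(t/2-N(t))$, stopped at $\zeta$, is a supermartingale. By the maximal inequality, with probability at least $1-e^{-a/2}$ we have $N(t)\ge(t-a)/2$ for all $t\le\zeta$. In that case,
$$Z(t)\ge\frac{a+t}2-Q(t)\qquad\text{for all }t\le\zeta.\tag{2}$$

Charge the bag $1/(a+s)$ for each of its recoveries at a time $s\le4b$. Each charge is at least $1/(5b)$. If (2) holds and the bag does not succeed, one of three cases occurs.

(i) $\zeta\le4b$ and $Z(\zeta)=0$. Then $Q(\zeta)\ge(a+\zeta)/2$, and the total charge is at least $1/2$.

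(ii) $\zeta>4b$. Then $Z(4b)<b$, and (2) gives $Q(4b)\ge b$.

(iii) $\zeta\le4b$, $Z(\zeta)\ge b$, and $Z(4b)<b/2$. Then $Q(4b)\ge b/2$.

In every case the total charge is at least $1/10$. The bags are disjoint, so the expected sum of all their charges is at most
$$r\int_0^{4b}\frac{ds}{a+s}=r\log(1+4b/a).$$
The claim follows. ∎

Let $T\le H$ be a multiple of 8. The *$T$-corner* of a comb consists of the first $T$ nodes of each of its first $T$ columns. The comb is *$T$-dense* if at least $T^2/4$ nodes of this corner are infected. We will use the following observation.

> $(*)$ In a $T$-dense comb, at least $T/8$ columns each have at least $T/8$ infected nodes in the $T$-corner.

Otherwise the corner would contain fewer than $(T/8)T+T(T/8)=T^2/4$ infected nodes.

**Lemma 7.** *Let $T$ and $U$ be multiples of 8, with $64\le T\le U\le\min\{2e^T,H\}$. Consider $k$ combs that are $T$-dense at a stopping time. The expected number of them that are not $U$-dense $5U^2$ time units later is at most $195r+2ke^{-T/16}$.*

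*Proof.* In each comb, select $T/8$ columns as in $(*)$. Apply Lemma 6 to the $kT/8$ bags formed by the first $U^2/4$ nodes of these columns, with $a=T/8$ and $b=U^2/4$. This is possible because $T\le U^2/4\le L$. We have
$$1+4b/a\le1+32e^{2T}/T\le e^{2T},$$
so the expected number of unsuccessful bags is at most $(kT/8)e^{-T/16}+20rT$. Dividing by $T/8$, the expected number of combs without a successful bag is at most $ke^{-T/16}+160r$. This step takes time $U^2$.

In each of the other combs, take the union of one successful bag and the $U$-corner. This union is connected and contains at least $U^2/8$ infected nodes. Apply Lemma 6 to these unions, with $a=U^2/8$ and $b=U^2$. This step takes time $4U^2$, and the expected number of unsuccessful unions is at most
$$ke^{-U^2/16}+10r\log33\le ke^{-T/16}+35r.$$
A successful union ends with at least $U^2/2$ infected nodes, of which at most $U^2/4$ lie outside the corner. Its comb is therefore $U$-dense. ∎

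For $0\le s<W$, let $T_s$ be the least multiple of 8 that is at least $\log^{(W-s)}n$, and let $T_W=H$. Then $T_0\to\infty$, and each pair $(T_s,T_{s+1})$ satisfies the hypotheses of Lemma 7. We next estimate the probability of the initial burst.

**Lemma 8.** *Suppose that a skeleton node is infected at a stopping time. With probability at least $n^{-1/20}$, the $T_0$-corners of all combs are fully infected $t_0=2d+2T_0^2$ time units later.*

*Proof.* We require that no mark occur during these $t_0$ time units. This event is independent of the arrows. Its probability is $e^{-rt_0}=n^{-o(1)}$, because $T_0^2=o(\log^{(W-1)}n)$. On this event there are no recoveries.

The arrows carry the infection along a given path with at most $k$ edges, within one time unit, with probability at least $(1-e^{-1/k})^k\ge(2k)^{-k}$. Indeed, it suffices that successive edges have arrows in successive intervals of length $1/k$.

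In the first $d$ time units, we require the infection to travel to the first node of generation 1, using one unit for each of the generations $d,\dots,1$. In the next $d$ units, we require it to traverse all paths of generations $1,\dots,d$, again using one unit per generation. These requirements involve different edges or disjoint time intervals. Since $k_j\le m_j$, their joint probability is at least
$$\exp\Big(-2\sum_{j=1}^dm_j\log(2k_j)\Big).$$
By (1), each term of the sum with $j<d$ is at most $(1+o(1))x$, and the last term is $(1+o(1))xx_d$, where $x_d\to\infty$. Since $x\le\log n$, we have $x_d\le\log^{(W-1)}n$, and so $xx_d\le(\log n)/50$. The joint probability is thus at least $n^{-1/25-o(1)}$.

Finally, a $T_0$-corner and the edge that attaches it to the skeleton form a tree with $T_0^2$ edges. Crossing these edges one after another takes expected time $T_0^2$. By Markov's inequality, each corner is filled in the remaining $2T_0^2$ time units with probability at least $1/2$, independently of the others. This contributes a factor of $2^{-J}=n^{-o(1)}$. The product of the three factors exceeds $n^{-1/20}$. ∎

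### 5.4. Survival analysis

Let $M_t$ be the number of infected nodes in the combs, and let $\mu=JHL/128$.

**Lemma 9.** *The following hold at any stopping time.*

*a) If a skeleton node is infected, then with probability at least $n^{-1/20}/2$ we have $M_t\ge2\mu$ at some point in the next $12L$ time units.*

*b) If $M_t\ge\mu$, then with probability at least $1/2$ a skeleton node is infected at some point in the next $8L$ time units.*

*Proof.* a) Condition on the event in Lemma 8, after which all $J$ combs are $T_0$-dense. Apply Lemma 7 to $(T_s,T_{s+1})$ for $s=0,\dots,W-1$, each time keeping the combs that have become $T_{s+1}$-dense. The expected loss per stage is at most $195r+2Je^{-T_0/16}\le200r$. The expected total loss is therefore at most $200Wr\le J/100$. With probability at least $49/50$, at least $J/2$ combs are $H$-dense at the end.

In that case, $(*)$ provides $k\ge JH/16$ columns with at least $H/8$ infected nodes each. Apply Lemma 6 to these entire columns, with $a=H/8$ and $b=L$. The expected number of unsuccessful columns is at most
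$$ke^{-H/16}+10r\log(1+32H)=o(k).$$
With probability $1-o(1)$, at least half of them succeed, and then $M_t\ge(JH/32)(L/2)=2\mu$. The total time used is
$$t_0+5\sum_{s=1}^WT_s^2+4L=(9+o(1))L.$$

b) Let $k$ be the number of combs with at least $HL/256$ infected nodes. Since $M_t\ge JHL/128$, we have $k\ge J/256\ge200r$. Each of these combs has a column with at least $L/256$ infected nodes. Form a bag from this column, the spine, and the skeleton node to which the comb is attached.

These bags are disjoint and connected, and each has exactly $L+H\le2L$ nodes. Apply Lemma 6 with $a=L/256$ and $b=L+H$. The expected number of unsuccessful bags is at most
$$ke^{-L/512}+10r\log2049\le ke^{-L/512}+80r\le k/2.$$
With probability at least $1/2$, some bag succeeds. All of its nodes, including the skeleton node, are then infected at some point in the next $4b\le8L$ time units. ∎

**Theorem 2.** *Fix $W\ge3$, let $n$ be sufficiently large, and suppose that $r\le10^{-6}f_W(n)/W$. The tree $\Gamma_{n,W}$ has $n$ nodes, maximum degree 3, and CutWidth at most $W$. Under every policy:*

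*a) if all nodes are initially infected, then $\mathbb P\big(\tau>\exp(n^{1/5})\big)\ge1-4\exp(-n^{1/5})$;*

*b) if at least one skeleton node is initially infected, then $\mathbb E[\tau]>\exp(n^{1/6})$.*

*Proof.* Consider a *window* of length $20HL$ that starts with $M_t\ge3\mu/2$. Divide it into $H$ *trials* of length $20L$. By the two parts of Lemma 9, a trial that starts with $M_t\ge\mu$ reaches $M_t\ge2\mu$ with conditional probability at least $n^{-1/20}/4$. The probability that all $H$ trials start with $M_t\ge\mu$, and yet none reaches $2\mu$, is thus at most
$$\exp(-Hn^{-1/20}/4)\le\exp(-2n^{1/5}).$$

The number of marks in the window is Poisson with mean $20rHL$, which is at most $\mu/20$ because $J\ge60000\,r$. By the Chernoff bound, this number exceeds $\mu/2$ with probability at most $(e/10)^{\mu/2}\le\exp(-2n^{1/5})$.

Suppose that neither of these two unlikely events occurs. There are at most $\mu/2$ recoveries, so $M_t\ge\mu$ throughout the window. Hence some trial reaches $2\mu$, and the window ends with $M_t\ge3\mu/2$. The argument can then be repeated.

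A union bound over $\lceil\exp(n^{1/5})\rceil$ consecutive windows shows that, from any state with $M_t\ge3\mu/2$, the epidemic survives for more than $\exp(n^{1/5})$ time units with probability at least $1-4\exp(-n^{1/5})$. This proves (a). Together with Lemma 9(a), it gives $\mathbb E[\tau]\ge\frac14n^{-1/20}\exp(n^{1/5})$ in case (b). ∎

## 6. Corollaries and near-optimality of the stack policy

Let $r^*(n,W)$ be the infimum of the budgets with which every $n$-node graph of CutWidth at most $W$ can be cured, from every initial bag, in expected time at most $n$.

**Corollary 1.**

*a) On every graph of CutWidth at most 2, any budget $r\ge32$ suffices for $\mathbb E[\tau]\le(1+4/r)n/r$.*

*b) For fixed $W\ge3$ and sufficiently large $n$,*
$$\frac{10^{-6}}W\cdot\frac{\log n}{\log^{(W-1)}n}\le r^*(n,W)\le300\cdot\frac{\log n}{\log^{(W-1)}n}.$$
*The same bounds hold if the allowed expected time is anywhere between $n$ and $\exp(n^{1/6})$, or if only trees of maximum degree 3 are considered.*

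*c) For fixed $W\ge3$, CutWidth at most $W$, $r\ge300f_W(n)$, and all nodes initially infected, the stack policy is optimal within a factor of $1+o(1)$.*

*d) There is no function $g$ and fixed integer $j\ge1$ such that a budget of $g(W,\Delta)\log n/\log^{(j)}n$ guarantees polynomial expected time to extinction on all graphs of CutWidth $W$ and maximum degree $\Delta$. In particular, no budget depending only on $W$ and $\Delta$ does so.*

*Proof.* a) For $W=2$ we have $r_0=32$ and no segment fails, so Lemma 5(a) gives the bound.

b) Combine Theorems 1 and 2.

c) Extinction requires at least $n$ marks, so every policy has $\mathbb E[\tau]\ge n/r$, as noted in [3]. Theorem 1 gives $(1+o(1))n/r$, because $r\to\infty$.

d) Use the trees $\Gamma_{n,j+2}$. The function $g$ is bounded on this family, and $\log n/\log^{(j)}n=o(f_{j+2}(n))$, so Theorem 2 applies. The last assertion is the case $j=1$. ∎

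Lines, cycles, and single combs have CutWidth at most 2, so a budget of 32 suffices for all of them. For the line, the bound in [3] calls for $32\log_2n$. By contrast, $\Gamma_{n,3}$ is just a path with fewer than $\log n$ combs attached. Each comb can be cured on its own with a constant budget, yet the whole tree needs a budget of order $\log n/\log\log n$. By Theorem 2(b), this remains true for the expected time to extinction even if the epidemic starts from a single skeleton node.

## 7. Conclusions

For each fixed bound $W\ge2$ on the CutWidth, the worst-case budget for rapid extinction is of order $\log n/\log^{(W-1)}n$. For $W\ge3$, a change in the budget by a factor of $O(W)$ moves the worst-case expected time to extinction from at least a stretched exponential to $(1+o(1))n/r$.

Several questions remain. We have not optimized the constants, and we do not know whether $r^*(n,W)/f_W(n)$ converges, or whether the factor $1/W$ in the lower bound reflects the truth. Our estimates require $n$ to be very large in terms of $W$, so they do not cover a CutWidth that grows with $n$ at a prescribed rate. Finally, our bounds concern the worst graph of a given CutWidth. It would be useful to have a structural parameter, perhaps based on the nested combs that a graph contains, which determines the budget for each individual graph of bounded CutWidth.

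## Appendix. Proof of Lemma 1

Each $A_\ell(\sigma)$ is a finite union of closed intervals with integer endpoints, some of which may be single points. We need two facts.

*First, $A_\ell(\sigma)$ has at most $1+\nu_\ell(\sigma)$ connected components.* For the empty stack there is one. Appending an edge of level greater than $\ell$ does not change the set. Appending an edge $(u,v)$ of level $\ell$ adds an interval that contains the point $u\in A(\sigma)\subseteq A_\ell(\sigma)$, and so creates no new component. Appending an edge of level less than $\ell$ adds a single point, and so creates at most one.

*Second, a gap contained in $A_\ell(\sigma)$ is crossed by at least $\ell$ edges of $\sigma$.* The gap lies in $A_j(\sigma)$ for every $j\le\ell$, and it can enter $A_j$ only as part of the span of an edge of level $j$. The edges of a stack are distinct, so this gives $\ell$ different edges.

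a) An exit of level $\ell$ starts in a component of $A_\ell(\sigma)$, and its span is not contained in that component. It therefore leaves the component through one of the two adjacent gaps. If $\ell\ge2$, that gap lies in $A_{\ell-1}(\sigma)$, by the definition of the level. In all cases, at least $\ell-1$ edges of $\sigma$ cross the gap, which leaves room for at most $W-\ell+1$ other edges. Summing over the two sides of each component gives the bound.

b) A gap crossed by an inner edge lies in $A_{W-1}(\sigma)$, so at least $W-1$ edges of $\sigma$ cross it. Hence no gap is crossed by two inner edges. Every edge incident to a node crosses one of the two gaps adjacent to that node, and the claim follows. ∎
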